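# CONJUGATE GRADIENT METHODS CAPPED AT THE FLETCHER-REEVES VALUE: BILLIARDS NEAR A DEGENERATE MINIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard safeguard prevents the Polak-Ribière parameter from exceeding the Fletcher-Reeves parameter. We show that, with exact line searches and no restarts, it can stay active forever. Consider any smooth convex function of at least two variables whose Hessian at the minimizer has a one-dimensional null space, along which the fourth derivative is nonzero. From an open set of starting points, the parameter is truncated at every iteration after the second. The transverse components of the iterates, suitably normalized, asymptotically obey the law of billiards in an ellipsoid. The error in the function value is of exact order $k^{-4}$, with an asymptotic formula given by the length of the billiard path. For $z^2/2+t^4/4$ we treat every starting point: unless termination occurs, the safeguarded method satisfies $k^4f(x_k)\to9/64$, whereas raising the cap by any fixed factor greater than one gives at least linear convergence.

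**Key words:** conjugate gradient method, hybrid method, singular Hessian, rate of convergence, billiards.

**Abbreviated title:** Capped conjugate gradient methods.

## 1. Introduction.

This paper examines the Polak-Ribière method when its parameter is not allowed to exceed that of the Fletcher-Reeves method. We ask whether this safeguard, once active, must ever let go, and what it costs when it does not.

We minimize a smooth function $f$ of $n\ge2$ variables, with gradient $g$, by the iteration

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1.1}$$

Throughout the paper $\alpha_k$ minimizes $f$ along the search direction, and there are no periodic restarts. The Fletcher-Reeves (FR) and Polak-Ribière (PR) parameters are

$$\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2,\qquad \beta_k^{\rm PR}=\langle g_k,g_k-g_{k-1}\rangle/\|g_{k-1}\|^2. \tag{1.2}$$

Since the PR method can fail on nonconvex functions (Powell, 1984), its parameter is often truncated:

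$$\beta_k=\max\{-\kappa_-\beta_k^{\rm FR},\ \min\{\beta_k^{\rm PR},\ \kappa_+\beta_k^{\rm FR}\}\},\qquad 0\le\kappa_-\le\infty,\quad 1\le\kappa_+\le\infty. \tag{1.3}$$

Gilbert and Nocedal (1990) proved global convergence for $\kappa_-=\kappa_+=1$, the PR-FR method, and for $\kappa_-=0$, $\kappa_+=\infty$, the PR$^+$ method. We call a method *capped* if

$$\beta_k=\beta_k^{\rm FR}\quad\text{whenever}\quad\beta_k^{\rm PR}\ge\beta_k^{\rm FR}. \tag{1.4}$$

This class contains FR, PR-FR, the simplest hybrid of Touati-Ahmed and Storey (1990), and the hybrid of Hu and Storey (1991).

The usual explanation of the slowness of the FR method is due to Powell (1977). A poor direction produces a tiny step, so that $g_{k+1}\approx g_k$ and $\beta_{k+1}^{\rm FR}\approx1$, and the next direction is poor again. In this situation $\beta_{k+1}^{\rm PR}\approx0$, and Gilbert and Nocedal argue that PR-FR therefore escapes the difficulty. Their Table 2, however, contains an entry that this argument does not explain. On the extended Powell singular function, PR takes 120 iterations and PR$^+$ takes 168, with 3 truncations. The PR-FR method takes 1291 iterations, and its parameter is truncated in 1289 of them.

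We will show that the FR method has a second slow mode, which appears at degenerate minimizers. In this mode $\beta_k^{\rm PR}>\beta_k^{\rm FR}$ at every step, so that no capped method can leave it.

In §2 we describe the mode and derive three conservation laws. In §3 we consider the sum of a positive definite quadratic in $n-1$ variables and the fourth power of the remaining variable. We show that the cap stays active from almost every starting point in a slab around the solution. In §4 we prove that the direction update then turns into the law of reflection of a billiard, and that the error in $f$ is of exact order $k^{-4}$. In §5 we obtain the same conclusions, on an open set of starting points, for every smooth convex function with this type of minimizer. In §6 we show, for $z^2/2+t^4/4$ and every run that does not terminate, that (1.3) is sublinear if $\kappa_+=1$ and at least linear if $\kappa_+>1$. The scope of the results is discussed in §7.

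Earlier work on the rate of unrestarted methods mostly assumes strong convexity. Crowder and Wolfe (1972) and Powell (1976) study quadratics with an arbitrary first direction, and Das Gupta, Freund, Sun and Taylor (2023) give worst-case bounds for FR and PR. Degenerate minimizers have been studied for other methods. The exponent 4 occurs for the continuous model of Nesterov's method (Aujol, Dossal and Rondepierre, 2019), and Davis, Drusvyatskiy and Jiang (2024) obtain nearly linear convergence of a gradient method with adaptive steps. We know of no earlier account of the mode described here.

## 2. Preliminaries.

**Notation and definitions.** We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a_k\sim b_k$ if $a_k/b_k\to1$. A run *terminates* if some $g_k$ is zero. Let $q_k:=-d_k/\|g_k\|^2$ and $\theta_k:=\beta_k/\beta_k^{\rm FR}$. Since the line search is exact,

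$$\langle g_k,q_k\rangle=1,\qquad\langle g_{k+1},q_k\rangle=0,\qquad q_k=\theta_kq_{k-1}+g_k/\|g_k\|^2. \tag{2.1}$$

Whether the cap is active depends on the sign of

$$\beta_k^{\rm PR}-\beta_k^{\rm FR}=-\langle g_k,g_{k-1}\rangle/\|g_{k-1}\|^2. \tag{2.2}$$

**Assumptions 2.1** (i) *The function $f$ is convex and of class $C^5$ on $\mathbb R^n$, with minimum $f(0)=0$.* (ii) *In orthonormal coordinates $x=(\zeta,\tau)\in\mathbb R^{n-1}\times\mathbb R$, we have $\nabla^2f(0)={\rm diag}(A_*,0)$ with $A_*$ positive definite, and $\partial_\tau^4f(0)=6$.*

The value 6 is a normalization, obtained by multiplying $f$ by a constant. The basic example, with $A_*=A$, is the *model function*

$$f_A(z,t):=\tfrac12\langle z,Az\rangle+\tfrac14t^4. \tag{2.3}$$

In general $\partial_\tau^2f$ is nonnegative and vanishes at the origin, so its gradient vanishes there. With $[x]:=(\|\zeta\|^2+\tau^4)^{1/4}$, Taylor's formula therefore gives

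$$
\begin{gathered}
f(x)=f_{A_*}(x)+O([x]^5),\qquad g(x)=\big(A_*\zeta+O([x]^3),\ \tau^3+O([x]^4)\big),\\
\nabla^2f(x)=\begin{pmatrix}A_*+O([x])&O([x]^2)\\O([x]^2)&3\tau^2+O([x]^3)\end{pmatrix}.
\end{gathered}\tag{2.4}
$$

In particular $f(x)\asymp[x]^4$ near the origin, and by convexity the level sets shrink to the origin as the level tends to zero.

We now state formally the behavior that we wish to establish.

**Property (B).** *Let $x_k=(\zeta_k,\tau_k)$ be an infinite sequence with $\zeta_k\ne0$ for $k\ge k_0$. Put $y_k:=\zeta_k/\langle\zeta_k,A_*\zeta_k\rangle^{1/2}$ and $\ell_k:=\|y_{k+1}-y_k\|$, and let $R_k$ be the orthogonal reflection in the hyperplane $(A_*y_k)^\perp$. The sequence has Property (B) if, as $k\to\infty$,*

$$\ell_k\asymp1,\qquad\frac{y_{k+1}-y_k}{\ell_k}=R_k\,\frac{y_k-y_{k-1}}{\ell_{k-1}}+O(k^{-1/2}), \tag{2.5}$$

$$f(x_k)\sim\tfrac94\,(\ell_{k_0}+\dots+\ell_k)^{-4}. \tag{2.6}$$

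The points $y_k$ lie on the ellipsoid $\langle y,A_*y\rangle=1$, and (2.5) says that in the limit they are the successive bounces of a billiard ball. Property (B) implies $f(x_k)\asymp k^{-4}$.

Our analysis uses three functions. Let $A$ be symmetric positive definite, with least eigenvalue $\mu$. For $g=(Az,w)$, $q=(u,v)$ and $0<\lambda<\mu$, put

$$H_\lambda:={\rm diag}(A,\lambda),\qquad r:=vAz-wu,\qquad G:=\langle r,(A-\lambda I)^{-1}r\rangle,$$

and define

$$
\begin{aligned}
E(\lambda;g,q)&:=(wv-\tfrac12)^2+w^2\|u\|^2+\lambda G,\\
K(\lambda;g,q)&:=\langle z,Az\rangle\|q\|^2-\langle z,u\rangle-G,\\
C(\lambda;g,q)&:=\|g\|^2\langle q,H_\lambda q\rangle-\langle g,H_\lambda q\rangle.
\end{aligned}\tag{2.7}
$$

The function $K$ is nonincreasing in $\lambda$, and

$$\partial_\lambda E=\langle r,A(A-\lambda I)^{-2}r\rangle,\qquad\partial_\lambda C=\|g\|^2v\,(v-w/\|g\|^2). \tag{2.8}$$

The next lemma shows that all three are conserved by the FR method on the quadratic with Hessian $H_\lambda$. The form of $E$ follows that of the classical integrals of the Neumann system and of ellipsoidal billiards; see Moser and Veselov (1991). The conservation of $C$ is akin to the local orthogonality recurrence of the Lanczos process (Paige, 1976).

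**Lemma 2.2** *(i) If $\langle g,q\rangle=0$ and $g\ne0$, then $E$ and $K$ are unchanged when $q$ is replaced by $q+g/\|g\|^2$.*

*(ii) If $\langle g,q\rangle=1$, then $E$ and $K$ are unchanged when $g$ is replaced by*

$$\bar g:=g-aH_\lambda q,\qquad a:=1/\langle q,H_\lambda q\rangle. \tag{2.9}$$

*(iii) In case (ii) we have $aC(\lambda;g,q)=\langle g,\bar g\rangle$. If $\bar g\ne0$, then for every scalar $\theta$,*

$$aC(\lambda;\bar g,\theta q+\bar g/\|\bar g\|^2)=\theta\big((\theta-1)\|\bar g\|^2+\langle g,\bar g\rangle\big). \tag{2.10}$$

**Proof.** Note that $E=\frac14-wv+w^2\|q\|^2+\lambda G$. In (i), with $b=1/\|g\|^2$, the quantities $\|q\|^2$, $v$ and $u$ increase by $b$, $bw$ and $bAz$, while $r$ is unchanged. This proves (i).

In (ii) we have $\bar z=z-au$, $\bar w=w-a\lambda v$ and $\bar r=r-av(A-\lambda I)u$. From $\langle g,q\rangle=1$ and $\langle\bar g,q\rangle=0$ we obtain

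$$\langle Az,u\rangle=1-wv,\quad\langle A\bar z,u\rangle=-\bar wv,\quad\langle u,r\rangle=v-w\|q\|^2,\quad\langle u,\bar r\rangle=-\bar w\|q\|^2. \tag{2.11}$$

Thus $G$ changes by

$$-av\langle u,r+\bar r\rangle=-av\big(v-(w+\bar w)\|q\|^2\big).$$

Multiplied by $\lambda$, this is the opposite of the change in $w^2\|q\|^2-wv$, so $E$ is conserved. Also $\langle z,Az\rangle$ changes by $a((w+\bar w)v-1)$ and $\langle z,u\rangle$ by $-a\|u\|^2$, so the three changes in $K$ cancel.

The first identity in (iii) follows from (2.9). With $q'=\theta q+\bar g/\|\bar g\|^2$, the left side of (2.10) is $a\theta\|\bar g\|^2\langle q',H_\lambda q\rangle=\theta\|\bar g\|^2\langle q',g-\bar g\rangle$, which equals the right side. □

We also record that convergence itself is not in doubt.

**Lemma 2.3** *On the model function, every run of a method (1.3) terminates or satisfies $x_k\to0$.*

**Proof.** Since $\langle g_{k+1},x_k-x_{k+1}\rangle=0$ and $f(x_k)-f(x_{k+1})\to0$, strict convexity and compactness of the level set give $x_{k+1}-x_k\to0$. If $f(x_k)\not\to0$, the gradients are bounded away from zero. Then $|\beta_k|\le|\beta_k^{\rm PR}|\to0$, so $\{d_k\}$ is bounded. Hence $\|g_k\|^2=\langle g_{k+1}-g_k,d_k\rangle\to0$, a contradiction. □

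## 3. Iterations captured by the FR method.

A step on the model function is the same as a step on a quadratic whose smallest eigenvalue is a secant slope of $t^3$. As $t$ decreases so does this slope, and we will see that the conserved quantities become monotone.

A *state* is a tuple $S=(A,z,t,u,v)$, with $A$ positive definite, $z\ne0$ and $t>0$, such that $g=(Az,t^3)$ and $q=(u,v)$ satisfy $\langle g,q\rangle=1$. We put $\omega:=t^3v$. The line search for $f_A$ from $(z,t)$ along $-q$ ends at $(\bar z,\bar t)=(z,t)-aq$, where $a$ is the root of the decreasing function

$$\psi(s):=\langle A(z-su),u\rangle+(t-sv)^3v. \tag{3.1}$$

This steplength and the new gradient $\bar g$ satisfy (2.9) with $\lambda=t^2+t\bar t+\bar t^2$. The FR update is $\bar q=(\bar u,\bar v)=q+\bar g/\|\bar g\|^2$, and we call $\bar S=(A,\bar z,\bar t,\bar u,\bar v)$ the *successor* of $S$. Quantities attached to $\bar S$ carry a bar.

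**Lemma 3.1** *Let $S$ be a state with $E(\lambda_0;g,q)\le\frac14$ for some $\lambda_0\in(t^2,\mu)$. Then $0<\omega<1$, $0<\bar t<t$ and $\bar z\ne0$.*

**Proof.** The three terms of $E$ are nonnegative, so $0\le\omega\le1$. Equality at either end would force $u=0$ and $r=0$, hence $v\ne0$ and $z=0$, which is excluded. Thus $0<\omega<1$ and $v>0$.

Apply Lemma 2.2(ii) with $\lambda_0$. The first term of $E$ remains at most $\frac14$, so

$$\omega-\frac{\lambda_0v^2}{\langle u,Au\rangle+\lambda_0v^2}\ge0.$$

Hence $\omega\langle u,Au\rangle\ge(1-\omega)\lambda_0v^2>(1-\omega)t^2v^2$. Dividing by $t^2v^2$, we find

$$\psi(t/v)=1-\omega-(t/v)\langle u,Au\rangle<0.$$

As $\psi(0)=1$, we have $0<a<t/v$. Finally, $\langle A\bar z,u\rangle=-\bar t^3v\ne0$. □

Let $e$, $N$ and $c$ denote the values of $E$, $K$ and $C$ at $\lambda=3t^2$. We say that a state is *captive* if

$$3t^2<\mu,\qquad e\le\tfrac14,\qquad c\le0.$$

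**Lemma 3.2** *The successor of a captive state is captive, and*

$$\bar t<t,\qquad\bar e<e,\qquad\bar N\ge N,\qquad\bar c<\langle g,\bar g\rangle/a\le c.$$

**Proof.** By Lemma 3.1, $\bar S$ is a state and $3\bar t^2<\lambda<3t^2$, where $\lambda=t^2+t\bar t+\bar t^2$. At this value of $\lambda$, Lemma 2.2 shows that $E$, $K$ and $C$ are the same for $S$ and $\bar S$. It remains to use monotonicity in $\lambda$.

This gives $\bar N\ge N$ at once. It gives $\bar e<e$ because $\bar r\ne0$, by (2.11). For $\bar S$ we have $\partial_\lambda C=\|\bar g\|^2\bar vv>0$. For $S$, Lemma 2.2(i) yields $E(3t^2;g,q-g/\|g\|^2)=e\le\frac14$. Thus $v-t^3/\|g\|^2\ge0$, and $\partial_\lambda C\ge0$ by (2.8). □

**Theorem 3.3** *Apply a capped method to $f_A$ from any point $(z_1,t_1)$ with $z_1\ne0$ and $0<3t_1^2<\mu$. Then the run does not terminate, it coincides with that of the FR method, and $\beta_k^{\rm PR}>\beta_k^{\rm FR}$ for all $k\ge3$.*

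**Proof.** By symmetry we may assume $t_1>0$. For $q_1=g_1/\|g_1\|^2$ we have $r=0$, $e=\frac14$ and $c=0$, so the first state is captive. If the $k$th state is captive, then $\langle g_k,g_{k+1}\rangle\le a_kc_k\le0$. By (2.2) and (1.4) the next state is its successor, which is captive with $c_{k+1}<0$. The result follows by induction. □

## 4. The behavior of captured iterations.

For a state $S$ with successor $\bar S$ we define

$$\sigma:=\omega-\tfrac12,\quad X:=\langle z,Az\rangle,\quad Z:=t^6\|u\|^2,\quad B:=\frac{3X}{4t^4},\quad h:=1-\bar t/t,\quad\rho:=\sqrt e,$$

$$W:=\sigma B-\tfrac34t^2\langle z,u\rangle.$$

The idea of the analysis is that $e\approx\sigma^2+Z+B$ acts as the energy of a damped oscillator, while $ZB\asymp t^2$. We will show that $e$ approaches the least value $2\sqrt{ZB}$ allowed by this product, so that $Z\sim B$. This relation determines the steplength.

The function $W$ removes oscillating terms, as in the method of averaging. Its second term was suggested by a telescoping identity between the chords and angles of a billiard path; see Bialy and Tabachnikov (2022).

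Given $\gamma>0$, we call a state *$\gamma$-captive* if the eigenvalues of $A$ lie in $[\gamma,1/\gamma]$ and

$$3t^2\le\gamma/2,\qquad e\le\tfrac14-\gamma,\qquad c\le0.$$

By Lemma 3.2 its successor is also $\gamma$-captive.

**Lemma 4.1** *For a $\gamma$-captive state, with constants that depend only on $\gamma$,*

$$\bar t\asymp t,\qquad v\asymp t^{-3},\qquad\|g\|\asymp\|z\|\asymp\|\bar z\|\asymp1/\|u\|\asymp\sqrt a, \tag{4.1}$$

$$h\asymp B,\qquad ZB\asymp t^2,\qquad e\asymp\sigma^2+Z+B,\qquad t\lesssim e,\qquad t^2\lesssim B, \tag{4.2}$$

$$e=\sigma^2+Z+B+O(\rho^3),\qquad N=X\|u\|^2+O(\rho), \tag{4.3}$$

$$\bar\sigma=\sigma+O(e),\qquad\bar X/X=1+O(|\sigma|+e),\qquad\|\bar u\|/\|u\|=1+O(|\sigma|+e), \tag{4.4}$$

$$e-\bar e\gtrsim B^2,\qquad e-\bar e=2hB+O(h\rho^3), \tag{4.5}$$

$$\bar W-W=\frac{3h}{4\omega}(2\sigma^2+Z)-3\omega hB+O(B^2\rho). \tag{4.6}$$

**Proof.** Let $\lambda=t^2+t\bar t+\bar t^2$ and

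$$\delta:=\omega-\bar t^3v=a\lambda v^2=3\omega h+O(h^2).$$

Since $E(\lambda;\bar g,q)=E(\lambda;g,q)\le\frac14-\gamma$, both $\omega$ and $\omega-\delta$ lie in $[\gamma,1-\gamma]$. This gives $\bar t\asymp t$, $v\asymp t^{-3}$ and $a\langle u,Au\rangle=1-\delta\asymp1$. By (2.11), it also gives $\|z\|,\|\bar z\|\gtrsim1/\|u\|$. In the other direction, $\langle g,\bar g\rangle\le0$ implies

$$\|g\|^2+\|\bar g\|^2\le\|g-\bar g\|^2=a^2\|H_\lambda q\|^2\le a/\gamma.$$

This proves (4.1). It follows that $B\asymp av/t=h\le1$ and $ZB\asymp t^2$.

By the definition of $E$ we have $\sigma^2+Z\le e$. Moreover,

$$\langle r,A^{-1}r\rangle=v^2X-2\omega\langle z,u\rangle+t^6\langle u,A^{-1}u\rangle=\frac{4\omega^2B+O(t^2)}{3t^2}. \tag{4.7}$$

Hence $e=\sigma^2+Z+4\omega^2B+O(t^2)$. As $t^2\asymp ZB\lesssim Z$, we obtain the rest of (4.2) and the first part of (4.3). The second part follows from (4.7), which gives

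$$N=X\|u\|^2+2\sigma\langle z,u\rangle-t^6\langle u,A^{-1}u\rangle-3t^2\langle r,A^{-1}(A-3t^2I)^{-1}r\rangle. \tag{4.8}$$

The estimates (4.4) follow from (4.1), applied to $S$ and $\bar S$, and from the identities

$$\bar\sigma=\sigma-\delta+\frac{\bar t^6}{\|\bar g\|^2},\qquad\bar X-X=a(2\sigma-\delta),\qquad\|\bar u\|^2-\|u\|^2=\frac{\delta-\sigma-\bar\sigma}{\|\bar g\|^2}.$$

Next, Lemma 2.2 gives

$$e-\bar e=\int_\lambda^{3t^2}\partial_\lambda E(s;g,q)\,ds+\int_{3\bar t^2}^{\lambda}\partial_\lambda E(s;\bar g,\bar q)\,ds.$$

The second interval has length $\asymp t^2h$, and (2.11) gives $\|\bar r\|\ge\bar t^3v^2/\|u\|\asymp\sqrt B/t$. Therefore $e-\bar e\gtrsim hB$. By (2.8), (4.4) and (4.7), both integrands equal $(B+O(\rho^3))/(3t^2)$. The two intervals have total length $3t^2(2h-h^2)$, and (4.5) follows.

Finally, the replacement of $q$ by $\bar q$ adds the same amount to the two terms of $W$. Thus

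$$\bar W=(\sigma-\delta)\bar B-\tfrac34\bar t^2\langle\bar z,u\rangle.$$

Using $a=ht^4/\omega$, we have

$$\bar B=(1-h)^{-4}\Big(B+\frac{3h}{4\omega}(2\sigma-\delta)\Big)=B+\frac{3h\sigma}{2\omega}+O(B^2),$$

$$\tfrac34\bar t^2\langle\bar z,u\rangle=\tfrac34t^2\langle z,u\rangle-\frac{3hZ}{4\omega}+O(ht^2).$$

Since $ht^2\asymp B^2Z$, substitution gives (4.6). □

To prepare for general functions, we allow small errors in each step. Put $\eta:=tB$. A state $S^+$ is an *$M$-successor* of $S$ if each of its five components differs from the corresponding component of $\bar S$ by at most $M\eta$ times the norm of the latter.

**Lemma 4.2** *Let $S$ be $\gamma$-captive and let $S^+$ be an $M$-successor of $S$. If $t$ is small enough, then*

$$t-t^+\asymp\eta,\qquad|\sigma^+-\bar\sigma|+|c^+-\bar c|+|N^+-\bar N|\lesssim\eta,$$

$$|e^+-\bar e|\lesssim\eta\rho,\qquad|W^+-\bar W|\lesssim\eta B.$$

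*The constants and the bound on $t$ depend only on $\gamma$ and $M$.*

**Proof.** We have $t^+=t(1-h)(1+O(tB))$ and $h\asymp B$, which gives the first claim. Clearly $\sigma^+=\bar\sigma+O(\eta)$. Since $\bar v\|\bar z\|\asymp\sqrt B/t\gtrsim1\ge\bar t^3\|\bar u\|$, we have

$$\bar r=O(\sqrt B/t),\qquad r^+-\bar r=O(\eta\sqrt B/t).$$

Thus the three terms of $e$ change by $O(\eta\rho)$, $O(\eta Z)$ and $O(\eta B)$. The terms of (4.8) change by $O(\eta)$, and those of $W$ by $O(\eta B)$. Finally,

$$c=(\|Az\|^2+t^6)(\langle u,Au\rangle+3t^2v^2)-\langle Az,Au\rangle-3t^2\omega.$$

The two factors in the first term are $O(\|z\|^2)$ and $O(\|u\|^2)$, so $c$ changes by $O(\eta)$. □

**Theorem 4.3** *Let $\{S_k\}$ be a sequence of $\gamma$-captive states, each an $M$-successor of the preceding one, with $t_k\to0$. Then*

$$t_k\asymp B_k\asymp e_k\asymp1/k\qquad\text{and}\qquad Z_k\sim B_k.$$

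**Proof.** We consider only large $k$, omit this index, and write $\Delta$ for the increment from $k$ to $k+1$. Constants may now depend on the sequence. By Lemmas 4.1 and 4.2,

$$\sum\eta<\infty,\qquad\eta\lesssim h\rho^2,\qquad|W|\lesssim e(|\sigma|+e).$$

Also $-\Delta\log t=h(1+O(\rho))$. Since $t\to0$ and $h\asymp B$, this implies $\sum B=\infty$.

*The energy tends to zero.* By (4.5) and Lemma 4.2, $e$ decreases at each step by at least a fixed multiple of $B^2$, up to a summable error. Hence $e$ converges and $\sum B^2<\infty$. As $W$ is bounded, summing (4.6) and using Lemma 4.2 gives $\sum h(\sigma^2+Z)<\infty$. Thus $\sum Be<\infty$ by (4.2), and the limit of $e$ is zero.

*The energy is of order $t$.* From (4.5), (4.6) and Lemma 4.2,

$$\Delta e=-2hB+O(h\rho^3),\qquad\Delta W=\tfrac32h(2\sigma^2+Z-B)+O(h\rho^3).$$

In particular $\Delta e/e=O(h)$, which tends to zero. Let $P:=2W/(3e)$, so that $P=O(|\sigma|+e)$. Using (4.3), we obtain

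$$
\begin{aligned}
\Delta\log(e/t)&=\frac he(\sigma^2+Z-B)+O(h\rho),\\
\Delta P&=\frac he(2\sigma^2+Z-B)+O(h\rho).
\end{aligned}\tag{4.9}
$$

Therefore $Y:=\log(e/t)-P$ satisfies

$$\Delta Y=-h\sigma^2/e+O(h\rho). \tag{4.10}$$

Since $\rho\to0$, we eventually have $\Delta Y\le-\frac12\Delta\log t$. This gives $e/t\lesssim t^{-1/2}$, that is, $\rho\lesssim t^{1/4}$. Consequently $h\rho\lesssim-\Delta(t^{1/4})$, and the error in (4.10) is summable.

Now $Y$ is bounded below, because $t\lesssim e$. It follows that $Y$ converges and $\sum h\sigma^2/e<\infty$. Since $P\to0$, the ratio $e/t$ has a finite positive limit. Then $Z,B\lesssim t$ and $ZB\asymp t^2$ give

$$Z\asymp B\asymp h\asymp e\asymp t.$$

We conclude that $\sum\sigma^2<\infty$ and $\Delta(1/t)\asymp1$, so that $t\asymp1/k$.

*The energy is shared equally.* The sequence $D:=Z/B-1$ is bounded, and $\Delta D=O(|\sigma|+t)$ by (4.4). Hence, by (4.9),

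$$\Delta(PD)=D\,\Delta P+P_{k+1}\,\Delta D=\frac{hB}{e}D^2+O(\sigma^2+t^{3/2}).$$

Summation gives $\sum tD^2<\infty$. Since $\sum t=\infty$, there is a subsequence along which $D^2+\sigma^2/t\to0$.

By Lemmas 3.2 and 4.2, the bounded sequence $N$ is nondecreasing up to summable errors, so it converges. By (4.3), $ZB/t^2=\frac34X\|u\|^2$ converges as well. Thus the left side of

$$\frac{e-2\sqrt{ZB}}{t}=\frac{\sigma^2+(\sqrt Z-\sqrt B)^2}{t}+O(\rho)$$

has a limit, and the subsequence shows that this limit is zero. Therefore $Z/B\to1$. □

**Corollary 4.4** *Let $f$ satisfy Assumptions 2.1 and let $\{S_k\}$ be as in Theorem 4.3. A sequence $x_k=(\zeta_k,\tau_k)$ has Property (B) if*

$$A_k=A_*+O(t_k),\qquad\zeta_k=z_k+O(t_k^3),\qquad\tau_k=t_k+O(t_k^2). \tag{4.11}$$

**Proof.** We again omit the index of $S_k$. Theorem 4.3 gives $\|z\|\asymp t^{5/2}$ and $\rho\asymp t^{1/2}\asymp k^{-1/2}$. By (4.4) and (4.11),

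$$y_k=z/\sqrt X+O(\rho),\qquad y_{k+1}=(z-au)/\sqrt X+O(\rho).$$

Hence $\ell_k=a\|u\|/\sqrt X+O(\rho)\asymp1$, and $(y_{k+1}-y_k)/\ell_k=-u/\|u\|+O(\rho)$.

By (2.11), $\langle A\bar z,u\rangle=-\frac12+O(\rho)$. Also $\|\bar g\|^2=\|A\bar z\|^2(1+O(Z))$. The FR update therefore reads

$$\bar u=u+\frac{A\bar z}{\|\bar g\|^2}=u-2\frac{\langle A\bar z,u\rangle}{\|A\bar z\|^2}A\bar z+O(\rho\|u\|).$$

Thus $u_{k+1}=R_{k+1}u+O(\rho\|u\|)$, which proves (2.5).

Finally, $a=ht^4/\omega$ and $\|u\|/\sqrt X=\frac{\sqrt3}{2}t^{-5}\sqrt{Z/B}$. Consequently

$$\ell_k\sim\sqrt3\,h/t\sim\sqrt3\,(1/t_{k+1}-1/t_k).$$

Summing, and using $f(x_k)\sim t_k^4/4$, which follows from (2.4), we obtain (2.6). □

**Corollary 4.5** *Every run described in Theorem 3.3 has Property (B).*

**Proof.** The run is also that of the PR-FR method, so $t_k\to0$ by Lemma 2.3. Since $e_k\le e_2<\frac14$ for $k\ge2$, the states are eventually $\gamma$-captive for some $\gamma$. Corollary 4.4 applies with $M=0$. □

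## 5. General convex functions.

We now remove the special form of $f$. We will show that, in a frame that follows the Hessian, the iteration differs from the model iteration only by errors of the size allowed in §4.

Let $f$ satisfy Assumptions 2.1. Near the origin the least eigenvalue $\Lambda(x)$ of $\nabla^2f(x)$ is simple. By (2.4), it has a unit eigenvector within $O([x]^2)$ of the last coordinate vector. Let $Q(x)$ be the plane rotation taking that coordinate vector to this eigenvector. Then $Q$ is of class $C^3$ and $Q(x)=I+O([x]^2)$. In particular $\partial_\tau Q(0)=0$, so that $\partial_\tau Q(x)=O([x])$.

Define $A(x)$, $z(x)$ and $t(x)$ by

$$Q^T\nabla^2f\,Q={\rm diag}(A,\Lambda),\qquad Q^Tg=(Az,t^3).$$

We attach to the $k$th iterate the tuple $S_k=(A(x_k),z(x_k),t(x_k),u_k,v_k)$, where $(u_k,v_k)=Q_k^Tq_k$ and $Q_k=Q(x_k)$. By (2.4),

$$A(x)=A_*+O([x]),\qquad z(x)=\zeta+O([x]^3),\qquad t(x)^3=\tau^3+O([x]^4).$$

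If $S_k$ is a $\gamma$-captive state, then $\|z_k\|\lesssim t_k^2$. For $x_k$ close to the origin, these relations then give $[x_k]\asymp t_k$, and hence (4.11).

**Lemma 5.1** *Let $f$ satisfy Assumptions 2.1. For each $\gamma>0$ there are a constant $M$ and a neighborhood of the origin with the following property. If $x_k$ lies in this neighborhood and $S_k$ is $\gamma$-captive, then*

$$\langle g_k,g_{k+1}\rangle\le a(c+M\eta),$$

*where $a$, $c$ and $\eta$ refer to $S_k$. If also $\beta_{k+1}=\beta_{k+1}^{\rm FR}$, then $S_{k+1}$ is an $M$-successor of $S_k$.*

**Proof.** Write $S_k=(A,z,t,u,v)$. Since $\|z\|\asymp t^2\sqrt B$ and $t^2\lesssim B\lesssim1$, we have

$$\|z\|^2\asymp\eta t^3,\qquad t^3+t\eta\lesssim\|z\|\lesssim\eta\lesssim t. \tag{5.1}$$

Let $x_{k+1}=x_k-\hat aq_k$, and let $H$ be the average of $Q_k^T\nabla^2f\,Q_k$ over the segment $[x_k,x_{k+1}]$. On this segment $f\le f(x_k)$, so $[x]\lesssim t$. By (2.4), the leading block of $H$ is $A+O(t)$, its off-diagonal block is $O(t^2)$, and its last entry is

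$$\tau_k^2+\tau_k\tau_{k+1}+\tau_{k+1}^2+O(t^3)\ge t^2/2. \tag{5.2}$$

Hence $1/\hat a=\langle q,Hq\rangle\gtrsim\|u\|^2$, where $q=(u,v)$. This gives $\hat a\|u\|\lesssim\|z\|$ and $\hat av\lesssim\eta$.

Along the segment, therefore, $\zeta$ varies by $O(\|z\|)$ and $\tau$ by $O(\eta)$. It follows that $A(x)$ varies by $O(\eta)$ and $Q(x)$ by $O(\|z\|+t\eta)=O(\|z\|)$. Put $\hat t:=t-\hat av$, so that $\tau_{k+1}=\hat t+O(t^2)$. With (5.2), we obtain the sharper description

$$H=\begin{pmatrix}A+O(\eta)&O(\|z\|)\\O(\|z\|)&t^2+t\hat t+\hat t^2+O(t^3)\end{pmatrix}.$$

Using (5.1), we deduce that

$$Q_k^Tg_{k+1}=(Az,t^3)-\hat aHq=\big(A(z-\hat au)+O(\eta\|z\|),\ \hat t^3+O(\eta t^3)\big).$$

This vector is orthogonal to $q$, so the function (3.1) satisfies $\psi(\hat a)=O(\eta)$. Since $\psi(a)=0$ and $\psi'\le-\gamma\|u\|^2$, we have $\hat a-a=O(\eta\|z\|^2)$. Therefore

$$Q_k^Tg_{k+1}=\big(A\bar z+O(\eta\|z\|),\ \bar t^3+O(\eta t^3)\big). \tag{5.3}$$

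The bound on $\langle g_k,g_{k+1}\rangle$ now follows from Lemma 3.2 and $a\asymp\|z\|^2$.

If $\beta_{k+1}=\beta_{k+1}^{\rm FR}$, then (2.1) and (5.3) give

$$Q_k^Tq_{k+1}=\big(\bar u+O(\eta\|u\|),\ \bar v+O(\eta v)\big). \tag{5.4}$$

Replacing $Q_k$ by $Q_{k+1}$ changes (5.3) by $O(\|z\|^2)=O(\eta t^3)$, and (5.4) by $O(\|z\|v)=O(\eta\|u\|)$. As $t^3\lesssim\|z\|$ and $\|u\|\lesssim v$, both formulas remain valid. Together with $A_{k+1}=A+O(\eta)$, they prove the lemma. □

**Theorem 5.2** *Let $f$ satisfy Assumptions 2.1. There is an open set $\mathcal U$, with the minimizer in its closure, such that every capped method started in $\mathcal U$ coincides with the FR method, satisfies $\beta_k^{\rm PR}>\beta_k^{\rm FR}$ for all $k\ge3$, and generates a sequence with Property (B).*

**Proof.** Fix $p\in\mathbb R^{n-1}$ with $\langle p,A_*p\rangle=\frac14$. Let $\mathcal U$ consist of the points $(\zeta,\tau)$ in a small open ball around the origin such that

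$$0<\tau<\tau_0,\qquad\|\nabla_\zeta f(\zeta,\tau)-\tau^4p\|<\tau^5.$$

This set is open, and the implicit function theorem shows that it accumulates at the origin. For $x_1=(\zeta,\tau)\in\mathcal U$, (2.4) gives

$$\zeta=O(\tau^3),\qquad g_1=\big(\tau^4p+O(\tau^5),\ \tau^3+O(\tau^4)\big).$$

The limits below are taken as $\tau\to0$, and are uniform in $x_1$.

The convex functions $s\mapsto\tau^{-4}f(x_1-s\tau^{-2}g_1)$ converge locally uniformly to $s^2/8+(1-s)^4/4$. Their minimizers therefore converge to its unique minimizer, $s=\frac12$. Thus, in the frame $Q_2$ and up to a relative error $o(1)$ in each block,

$$g_2=\big(-\tfrac12\tau^2A_*p,\ \tfrac18\tau^3\big),\qquad q_1=(\tau^{-2}p,\ \tau^{-3}).$$

Since $\langle g_1,g_2\rangle=0$, we have $\beta_2=\beta_2^{\rm FR}$. With $\lambda=3t_2^2\sim\frac34\tau^2$, Lemma 2.2(i) and (2.7) give

$$e_2=E(\lambda;g_2,q_1)\to\tfrac9{64}+0+\tfrac3{64}=\tfrac3{16},$$

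$$c_2=\|g_2\|^2\langle q_1,H_\lambda q_1\rangle+\langle g_2,H_\lambda q_1\rangle\to-\tfrac14\|A_*p\|^2.$$

Choose $\gamma<\frac1{16}$ so that the eigenvalues of $A_*$ lie in $(\gamma,1/\gamma)$, and take $M$ from Lemma 5.1. By decreasing $\tau_0$ we can confine the level set of $x_1$ to any given neighborhood of the origin. For small $\tau_0$, therefore, the spectral and smallness conditions in Lemmas 4.2 and 5.1 hold at all iterates, and $S_2$ is $\gamma$-captive.

Suppose that $S_2,\dots,S_k$ are $\gamma$-captive, and that each after the first is an $M$-successor of the preceding one. Lemma 4.2 gives $\eta_2+\dots+\eta_k\lesssim t_2$. With Lemma 3.2, it follows that

$$c_k+M\eta_k\le c_2+O(t_2)<0,$$

provided $\tau_0$ is small enough, independently of $k$. By Lemma 5.1 and (2.2), $\beta_{k+1}^{\rm PR}>\beta_{k+1}^{\rm FR}$. The method thus uses the FR value, and $S_{k+1}$ is an $M$-successor of $S_k$. In the same way,

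$$c_{k+1}\le c_2+O(t_2)<0,\qquad e_{k+1}\le e_2+O(t_2)\le\tfrac14-\gamma.$$

This completes the induction.

Finally, $t_k-t_{k+1}\asymp t_kB_k\gtrsim t_k^3$ implies $t_k\to0$, and Corollary 4.4 applies. □

## 6. Methods that may exceed the FR value.

One might suspect that sublinear convergence is forced by the singular Hessian. For the model function in two variables we can show that it is caused by the cap, and precisely by the constant $\kappa_+=1$.

**Theorem 6.1** *Apply a method (1.3) to $f(z,t)=\frac12z^2+\frac14t^4$ from any point of $\mathbb R^2$, and suppose that the run does not terminate. Then $\beta_k^{\rm PR}>\beta_k^{\rm FR}$ for all large $k$, and the following hold.*

*(i) If $\kappa_+=1$, then $k^4f(x_k)\to9/64$.*

*(ii) If $\kappa_+>1$, then $\limsup f(x_k)^{1/k}<1$. If $\kappa_+=\infty$, as for PR and PR$^+$, then $f(x_{k+1})\le\frac{16}{81}f(x_{k-1})$ for all large $k$.*

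*Termination does not occur if $z_1\ne0$ and $0<3t_1^2<1$.*

**Proof.** For $n=2$, $A=1$ and $\langle g,q\rangle=1$ we have

$$C(\lambda;g,q)=(1-\lambda)\big(E(\lambda;g,q)-\tfrac14\big). \tag{6.1}$$

Indeed, both sides extend to affine functions of $\lambda$. They equal $w^2\|q\|^2-wv$ at $\lambda=0$, and $r^2=\|g\|^2\|q\|^2-1$ at $\lambda=1$.

Let $\lambda_k:=t_k^2+t_kt_{k+1}+t_{k+1}^2$. By (2.10), $C(\lambda_{k-1};g_k,q_k)$ has the sign of $\beta_k(\beta_k-\beta_k^{\rm PR})$. This is nonpositive, because $\beta_k$ lies between $0$ and $\beta_k^{\rm PR}$. Hence

$$E(\lambda_{k-1};g_k,q_k)\le\tfrac14\qquad\text{whenever }0<\lambda_{k-1}<1. \tag{6.2}$$

Call an index $k$ *good* if $z_k\ne0$ and $0<|t_k|<|t_{k-1}|<1/\sqrt3$. For such an index $t_k^2<\lambda_{k-1}<1$. By (6.2), Lemma 3.1 and symmetry, $t_{k+1}$ has the sign of $t_k$ and the index $k+1$ is good. If $z_1\ne0$ and $0<3t_1^2<1$, the first state is captive, so the index 2 is good. This proves the last assertion.

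Now consider any run that does not terminate. No iterate can lie on a coordinate axis. This is clear for $x_1$. If $x_k$ lay on an axis for some $k\ge2$, then $d_{k-1}$ and $g_k-g_{k-1}$ would be parallel to the other axis. This would give $\beta_k=\beta_k^{\rm PR}=0$ and $x_{k+1}=0$.

Since $t_k\to0$ by Lemma 2.3, some index is good. We may thus assume that $t_k$ is positive and decreasing for large $k$, and from now on we consider only such $k$.

We have $3t_k^2<\lambda_{k-1}$, so $S_k$ is captive by (6.1) and (6.2). Lemma 3.2 gives $\langle g_k,g_{k+1}\rangle\le a_kc_k\le0$, whence $\theta_{k+1}\ge1$. The vector $r$ of $S_{k+1}$ is $\theta_{k+1}$ times that of $\bar S_k$, and so is nonzero. Thus $e_{k+1}<\frac14$ and $c_{k+1}<0$, which proves that eventually $\beta_k^{\rm PR}>\beta_k^{\rm FR}$.

If $\kappa_+=1$, each state is now the successor of the preceding one, and Property (B) follows as in Corollary 4.5. Here $y_k=\pm1$, so $\ell_k=2$ for large $k$. Then (2.6) gives (i).

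Let $\kappa_+>1$. At each index, either $\theta_k=\kappa_+$ or $\beta_k=\beta_k^{\rm PR}$. In the second case $q_k$ is orthogonal to $g_k-g_{k-1}$, and hence to $Hq_{k-1}$, where $H={\rm diag}(1,\lambda_{k-1})$. Both $Hq_k$ and $g_k$ are then orthogonal to $q_{k-1}$, so they are parallel. The search line therefore contains the point

$$x_k-H^{-1}g_k=x_{k-1}-H^{-1}g_{k-1}=\big(0,\ t_{k-1}-t_{k-1}^3/\lambda_{k-1}\big).$$

Its second coordinate lies in $(0,\frac23t_{k-1})$, because $t_{k-1}^2<\lambda_{k-1}<3t_{k-1}^2$. Hence

$$f(x_{k+1})\le\tfrac14(\tfrac23t_{k-1})^4\le\tfrac{16}{81}f(x_{k-1}),\qquad t_{k+1}\le\tfrac23t_{k-1}. \tag{6.3}$$

This settles the case $\kappa_+=\infty$.

For finite $\kappa_+$, note that $v_k\ge\theta_kv_{k-1}\ge v_{k-1}>0$ by (2.1), and that $t_k^3<1/v_k$ by Lemma 3.1. Fix a large $j$ and consider the indices $j+1,\dots,j+m$. If at least half of them have $\theta_k=\kappa_+$, then $t_{j+m}^3\le\kappa_+^{-m/2}/v_j$. Otherwise (6.3) holds for at least $m/4$ indices of the same parity, and $t_{j+m+1}\le(2/3)^{m/4}t_j$. Thus $t_k$ tends to zero at least linearly.

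Finally, $\langle g_k,g_{k+1}\rangle\le0$ implies $z_kz_{k+1}<0$. The step from $x_k$ therefore crosses the axis $z=0$, and $f(x_{k+1})\le t_k^4/4$. This proves (ii). □

## 7. Discussion.

In the captured runs of §§3–5, the cosine of the angle between $d_k$ and $-g_k$ is

$$\frac1{\|g_k\|\,\|q_k\|}\asymp\frac{t_k^3}{\|z_k\|}\asymp k^{-1/2}.$$

The directions thus become orthogonal to the gradient, as they do in the situation described by Powell (1977). The gradient, however, turns through an obtuse angle at each step. In two variables $g_{k+1}=-g_k+o(\|g_k\|)$, so that $\beta_k^{\rm FR}\to1$ and $\beta_k^{\rm PR}\to2$. The PR formula calls for a larger parameter, and the cap refuses it.

There is no conflict with Property $(*)$ of Gilbert and Nocedal. That property makes $\beta_k$ small after a short step only when the gradients are bounded away from zero.

Theorem 6.1 gives a reason to prefer their second family of methods to the first. Any method (1.3) with $\kappa_-=0$ has nonnegative parameters and Property $(*)$, and is therefore covered by their global convergence theorem, whatever the value of $\kappa_+$. For these methods the choice $\kappa_+=1$ is not needed for convergence. On the function of §6, it raises the number of iterations required to reach $f\le\varepsilon$ from $O(\log(1/\varepsilon))$ to the order of $\varepsilon^{-1/4}$, in every run that does not terminate.

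Three limitations should be kept in mind. For a general function, the open set constructed in Theorem 5.2 is thin, and we have not determined the full set of starting points that are captured. Linear convergence for $\kappa_+>1$ has been proved only for the function of §6. Finally, the experiments of Gilbert and Nocedal use inexact line searches, and Powell's singular function has a null space of dimension greater than one. Our results therefore suggest an explanation of their 1289 truncations in 1291 iterations, but do not apply directly to that run.
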